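# A sublinear approximation ratio for the k-level capacitated facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the metric $k$-level capacitated facility location problem ($k$-CFLP) with hard, nonuniform capacities and splittable demands. We give a deterministic $O(k^{5/6})$-approximation algorithm that runs in polynomial time even when $k$ is part of the input. The best earlier ratio known to us, due to Du, Wang and Xu, exceeds $2k$. The improvement is asymptotic in $k$.

**Keywords** Multilevel facility location · Hard capacities · Approximation algorithm · Greedy augmentation

## 1 Introduction

An instance of the *$k$-level capacitated facility location problem* ($k$-CFLP) consists of a set $D$ of clients, disjoint sets $F_1,\dots,F_k$ of facilities, and a metric $c$ on $V=D\cup F$, where $F=F_1\cup\dots\cup F_k$. Client $j$ has demand $d_j$. Facility $i$ has opening cost $f_i$ and capacity $u_i$, and it can be opened at most once. All demand must travel along paths $p=(i_1,\dots,i_k)\in\mathcal P=F_1\times\dots\times F_k$ of open facilities, and a client may split its demand among several paths. One unit of demand of $j$ on $p$ costs $c_{jp}=c_{ji_1}+\sum_{t=2}^k c_{i_{t-1}i_t}$.

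Write $x_{jp}$ for the fraction of $d_j$ sent along $p$, and let $y_i$ indicate whether $i$ is open. The problem is

$$
\begin{aligned}
\min\quad&\sum_{j\in D}\sum_{p\in\mathcal P}d_jc_{jp}x_{jp}+\sum_{i\in F}f_iy_i\\
\text{s.t.}\quad&\sum_{p\in\mathcal P}x_{jp}=1,&&j\in D,\\
&\sum_{j\in D}\sum_{p\ni i}d_jx_{jp}\le u_iy_i,&&i\in F,\\
&x\ge0,\quad y\in\{0,1\}^F.
\end{aligned}
$$

All data are nonnegative rationals, and we assume that the instance is feasible. After scaling, demands and capacities are integers, given in binary.

Several special cases and variants have constant approximation ratios.

- *One level, no capacities.* Shmoys et al. (1997) gave the first constant ratio, and Li (2013) reached 1.488. The hardness threshold of about 1.463 of Guha and Khuller (1999) has recently been matched; see Hajiaghayi et al. (2026).
- *Many levels, no hard capacities.* Without capacities, Aardal et al. (1999) obtained ratio 3 by LP rounding, and Ageev et al. (2005) obtained 3.27 combinatorially. Bumb and Kern (2001) gave a constant ratio for soft capacities, where a facility may be opened repeatedly.
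- *One level, hard capacities* (1-CFLP). Local search gives a constant ratio for uniform capacities (Korupolu et al. 1998) and for arbitrary capacities (Pál et al. 2001). The latter ratio was lowered to $3+2\sqrt2+\varepsilon$ by Zhang et al. (2005) and to $5+\varepsilon$ by Bansal et al. (2012). An et al. (2017) gave an LP-based constant ratio.

For the general $k$-CFLP, Du et al. (2010) obtained the ratio $k+2+\sqrt{k^2+2k+5}+\varepsilon$, and we know of no later improvement. They solve one 1-CFLP instance per level. Each of these instances may be charged the whole optimal connection cost, so a better 1-CFLP algorithm would leave their bound linear in $k$.

We obtain a sublinear ratio. For every feasible solution with opening cost $F^{\rm SOL}$ and connection cost $C^{\rm SOL}$, our algorithm pays at most

$$O(k^{2/3}\log k)\,F^{\rm SOL}+O(k^{5/6})\,C^{\rm SOL}.$$

We divide the levels into blocks of about $k^{1/6}$ levels and solve each block jointly, so that the cost of reaching it from the clients is charged only a constant number of times. The difficulty is that facilities on different levels complement each other, and an improving cycle may need very many new facilities. We therefore weight the connections in a block according to a binary hierarchy. Under these weights, long cycles can be cut into pieces that each need new capacity along just one interval of levels. A greedy packing then finds such capacity in polynomial time.

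Several ingredients come from earlier work. We join partial solutions through the clients as Du et al. (2010) and Ageev et al. (2005) do. Greedy augmentation and cost scaling are due to Guha and Khuller (1999) and Charikar and Guha (1999). Decomposing the difference of two flows, and splitting an acyclic transportation plan into stars, are standard in local search for the 1-CFLP (Korupolu et al. 1998; Pál et al. 2001). Gathering just enough demand to pay for a fixed cost is a familiar idea in hierarchical network design (Guha et al. 2000).

## 2 The algorithm

The only approximation result we use is the following one, with $\varepsilon=1$.

**Lemma 2.1** (Pál et al. 2001) *For each fixed $\varepsilon>0$, the metric 1-CFLP with splittable demands has a deterministic polynomial-time $(9+\varepsilon)$-approximation algorithm.*

Let $n=\sum_jd_j$, and write $f(Y)=\sum_{i\in Y}f_i$ for $Y\subseteq F$.

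### 2.1 The network of a block

A *block* is a set of $b=2^H$ consecutive levels. While discussing one block, we renumber its levels $1,\dots,b$. An *interval of height $h$*, for $0\le h\le H$, is a set of levels $I=\{I^-+1,\dots,I^+\}$ with $I^+-I^-=2^h$ and $2^h\mid I^-$. An interval of height $h\ge1$ has two *halves* of height $h-1$.

The network has *layers* $0,\dots,b$. Layer $t$ consists of the nodes $(v,t)$, $v\in V$, and level $t$ lies between layers $t-1$ and $t$. The layer between the two halves of an interval of height $g$ has *rank* $g$. Layer $0$ has rank $H+1$, and layer $b$ has rank $H+2$. Define weights by

$$\omega_g=2^{H+1-g},\qquad w_t=\omega_{\operatorname{rank}(t)}\quad(0\le t<b),\qquad w_b=0 .$$

Thus $w_0=1$ and $1\le w_t\le b$ for $t<b$. We will often use the following property.

> **(W)** An interval of height $h$ has $2^{h-g}$ interior layers of rank $g$, for $g=1,\dots,h$. One of its end layers has rank $h+1$ and weight $\omega_{h+1}$. The other has larger rank and weight at most $\omega_{h+1}/2$.

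For a set $X$ of open facilities of the block, the network $N(X)$ has three kinds of arcs:

- *horizontal arcs* $(v,t)\to(v',t)$, with cost $w_tc_{vv'}$ and infinite capacity;
- *forward arcs* $(i,t-1)\to(i,t)$ for $i\in F_t$, with cost $0$ and capacity $u_i$ if $i\in X$, and capacity $0$ otherwise;
- *backward arcs* $(v,t)\to(v,t-1)$ for all $v\in V$, with cost $0$ and infinite capacity.

Node $(j,0)$ supplies $d_j$ units for each $j\in D$, and one fixed node of layer $b$ absorbs all $n$ units. Let $\Phi(X)$ be the minimum cost of a feasible flow.

**Lemma 2.2** *Given $X$ with $\Phi(X)<\infty$, one can in polynomial time route all demand from the clients through levels $1,\dots,b$, within the capacities of $X$, at connection cost at most $\Phi(X)$.*

*Proof* Decompose an optimal flow into paths and discard cycles. For each path, let $i_t$ be the facility whose forward arc first takes the path into layer $t$. Send the demand of the path along $(i_1,\dots,i_b)$. This respects the capacities. Until the path first reaches layer $b$, it uses only layers of weight at least 1. The triangle inequality gives the cost bound. □

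### 2.2 Bundles and candidates

Fix $X$ and an integral optimal flow $z$ in $N(X)$ with no flow-carrying directed cycle. A *slot* of level $t$ is a way to send additional flow from layer $t-1$ to layer $t$. There are two kinds.

- Each $i\in F_t$, open or not, gives a slot located at $i$. Its *size* is $u_i$ minus the flow on its forward arc, and its *price* is $f_i$.
- Each backward arc $(v,t)\to(v,t-1)$ gives a slot located at $v$. Its size is the flow on that arc, and its price is $0$. Using this slot means reducing that flow.

Let $S$ be the total size of all slots. A *bundle of size $m$* on an interval $I$ assigns nonnegative integer amounts to the slots of $I$, with sum $m$ on each level. Its slots are those with positive amount. For a bundle $M$, let $Y(M)$ be the set of facilities that give its slots of the first kind.

Fix parameters $a,r\ge0$ and put $r_h=12^hr$. For $\varphi\ge0$, let $\ell(\varphi)$ be the least $m\in\{1,2,4,\dots\}$ with $am\ge\varphi$, or $\infty$ if there is none. We build a *catalog* of bundles for every interval, in order of increasing height.

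*Height 0.* A slot of size $u$ and price $\varphi$ contributes $\lfloor u/\ell(\varphi)\rfloor$ bundles of size $\ell(\varphi)$, each using only this slot.

*Height $h\ge1$.* Let $s\in V$ and let $m$ be a power of two. A *merge at $(s,m)$* chooses one set of bundles from the catalog of each half of $I$, subject to two conditions:

1. each set has total size exactly $m$;
2. all slots of one set are within distance $r_h/3$ of $s$, and all slots of the other are within distance $4r_h/3$ of $s$.

Either half may supply the nearer set. The result of the merge is the sum of the chosen bundles, which we call its *parts*. It is a bundle of size $m$ on $I$.

The catalog of $I$ is built in rounds $m=1,2,4,\dots$. In round $m$, as long as some $s$ admits a merge at $(s,m)$ from bundles not yet used as parts, we perform one and add its result to the catalog. Rounds with $m>S$ are empty and are skipped.

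Merges are easy to detect. If some powers of two, each at most $m$, sum to at least $m$, then taking them in nonincreasing order reaches exactly $m$. So a merge exists as soon as each half offers enough total size in bundles that have size at most $m$ and satisfy its distance condition.

Finally, we select at most one *candidate at $(s,m)$* for each $I,a,r,s,m$. At height 0, it is any catalog bundle of size $m$ whose slot is located at $s$. At greater heights, it is the result of any merge at $(s,m)$ from the *full* catalogs of the two halves. A candidate is selected whenever such a bundle exists.

The parameter $r$ ranges over

$$R=\{0\}\cup\{12^{-g}c_{vv'}:1\le g\le H,\ v,v'\in V\}.$$

The parameter $a$ ranges over the set $A$ consisting of $0$ and all numbers $2^q$, $q\in\mathbb Z$, in $[f_{\min}/S,\ 32\cdot4^Hf(F)]$. Here $f_{\min}$ is the least positive opening cost. If there is no positive opening cost, or if $S=0$, then $A=\{0\}$.

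**Algorithm 2.3**

**Input.** An instance of the $k$-CFLP with $k\ge2$.

**Output.** A feasible solution ALG.

**Step 1.** *Opening initial facilities.* For each level $t$, apply Lemma 2.1 to the clients $D$ and the facilities $F_t$, with opening costs multiplied by $k$. Let $X_t^0$ be the set opened.

**Step 2.** *Forming blocks.* Put $H^*=\lfloor(\log_2k)/6\rfloor$. Form $\lfloor k/2^{H^*}\rfloor$ blocks of $2^{H^*}$ consecutive levels. Split the remaining levels into at most $H^*$ smaller blocks whose sizes are powers of two.

**Step 3.** *Augmenting each block.* Put $L=\lceil2\log_2k\rceil$. For each block, let $X$ be the union of its sets $X_t^0$. Run one *phase* for each $\theta=2^L,2^{L-1},\dots,1$, as follows. Compute $z$ and all candidates for the current $X$. If some candidate $M$ satisfies

$$\Phi(X)-\Phi(X\cup Y(M))>\theta f(Y(M)),\tag{1}$$

add $Y(M)$ to $X$ and repeat. Otherwise end the phase.

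**Step 4.** *Joining the blocks.* Open the final set $X$ of each block and apply Lemma 2.2 to it. For each client, concatenate its paths in successive blocks in any way, splitting its demand where necessary.

## 3 Analysis

**Theorem 3.1** *Let $k\ge2$, and let* SOL *be any feasible solution of a metric $k$-CFLP instance with splittable demands. The solution* ALG *of Algorithm 2.3 respects all capacities and satisfies*

$$F^{\rm ALG}+C^{\rm ALG}\le O(k^{2/3}\log k)\,F^{\rm SOL}+O(k^{5/6})\,C^{\rm SOL},$$

*where the hidden constants are absolute.*

By the integrality of minimum-cost flows, we may assume that SOL routes its demand in whole units. For a block $B$, let $F_B$ be the opening cost of SOL on the levels of $B$. Let $C_B$ be its connection cost between consecutive levels of $B$.

In Sects. 3.1–3.3 we fix a block $B$ of $b=2^H$ levels, together with the set $X$ and the flow $z$ at the end of phase $\theta$. Thus no candidate satisfies (1). Our aim is to bound $\Phi(X)$. We first record what a candidate provides.

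**Lemma 3.2** *Let $M$ be a candidate at $(s,m)$ on an interval $I$ of height $h$, with parameters $a,r$. Then $f(Y(M))\le2^ham$. Moreover, $m$ units can be sent from $(s,I^-)$ to $(s,I^+)$, using horizontal arcs and the slots of $M$ within their sizes, at cost at most $7\omega_{h+1}r_hm$.*

*Proof* At height 0 the price of the slot is at most $am$. The parts of a merge have total size $2m$, so the first claim follows by induction, for catalog bundles and candidates alike.

A catalog uses each bundle of its halves at most once. Hence the bundles of one catalog together respect the slot sizes, and so does $M$.

For $h=0$ the cost is zero, so let $h\ge1$. Consider an interior layer of rank $g$, lying between the halves of an interval $J$. The restriction of $M$ to $J$ is a sum of results of merges. Within each such result, match the units of the last level of the first half arbitrarily with the units of the first level of the second half. Matched slots are at distance at most $r_g/3+4r_g/3=5r_g/3$. In the two end layers, connect $s$ directly with the slots of $M$, which are within distance $4r_h/3$. By (W), the cost per unit is at most

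$$\sum_{g=1}^h2^{h-g}\omega_g\frac{5r_g}3+\frac32\,\omega_{h+1}\frac{4r_h}3
=\omega_{h+1}r_h\Big(\frac{10}3\sum_{g=1}^h3^{g-h}+2\Big)\le7\omega_{h+1}r_h.\qquad\square$$

### 3.1 Decomposing the difference of two flows

The construction in this subsection is used only in the analysis.

SOL defines an integral flow $z^*$ on the layers. Each unit goes in layer 0 directly from its client to its facility on the first level of $B$. It then follows its path through $B$ and moves to the sink in layer $b$. The cost of $z^*$ in layer 0 is at most $C^{\rm SOL}$, by the triangle inequality.

We represent $z^*-z$ by a directed multigraph $Q_0$ with the following arcs.

- Each unit of $z^*$ on a horizontal arc gives a *plus arc* in the same direction.
- Each unit of $z$ on a horizontal arc gives a *minus arc* in the opposite direction.
- On a forward arc, each unit by which $z^*$ exceeds $z$ gives an *up arc* in the same direction. Each unit by which $z$ exceeds $z^*$ gives a *down arc* in the opposite direction.
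- Each unit of $z$ on a backward arc gives an up arc in the opposite direction.

A plus or minus arc between $v$ and $v'$ in layer $t$ has *length* $c_{vv'}$ and *weighted length* $w_tc_{vv'}$. The *cost* of a plus arc is its weighted length. The cost of a minus arc is the negative of its weighted length.

We construct multigraphs $Q_0,\dots,Q_H$ with the following properties.

1. The nodes of $Q_h$ are those of the layers of rank greater than $h$. At every node, the indegree equals the outdegree.
2. Every arc of $Q_h$ is a plus arc, a minus arc, or an up or down arc of an interval of height $h$.
3. A down arc of $I$ goes from layer $I^+$ to layer $I^-$. It *carries* a walk with the same ends, made of backward arcs and of plus and minus arcs in the interior layers of $I$.
4. The up arcs of $I$ are partitioned into *clusters*. A cluster $K$ has a *hub* $s\in V$ and a price $\varphi(K)$. All its arcs go from $(s,I^-)$ to $(s,I^+)$.

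In $Q_0$, a down arc carries a single backward arc. The up arcs that come from one slot form a cluster, whose hub and price are the location and price of that slot. The number of arcs in this cluster is at most the size of the slot.

*Stage $h+1$*, for $h=0,\dots,H$, removes the layers of rank $h+1$ from $Q_h$. For $h<H$ the result is $Q_{h+1}$. Let $t$ be such a layer, and let $I_1,I_2$ be the intervals of height $h$ with $I_1^+=t=I_2^-$. In the last stage $t=0$, and only $I_2$ exists.

By property 1, the arcs incident with layer $t$ can be partitioned into closed walks inside the layer and *passages*. A passage consists of an up or down arc entering the layer, a possibly empty *connecting walk* inside it, and an up or down arc leaving it. We delete the closed walks and replace the passages as follows.

*Down–down passages.* Replace the passage by one down arc of $I_1\cup I_2$ with the same ends. It carries the two carried walks, joined by the connecting walk.

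*Turning passages.* These have one up arc and one down arc, in either order. Both ends of the passage lie in layer $I_1^-$, or both lie in layer $I_2^+$. Replace the passage by a plus arc from its start to its end.

*Up–up passages.* We treat these together. They match some up arcs of $I_1$ with equally many up arcs of $I_2$. Consider the transportation problem between the clusters of $I_1$ and those of $I_2$ in which supplies and demands count these arcs, and costs are distances between hubs. An optimal vertex solution is integral, and its support is a forest. Rematch the arcs according to this solution.

Root each tree of the forest. For each cluster $K$ with children, create a cluster of $I_1\cup I_2$. Its hub $s$ is the hub of $K$, and its price is the sum of the prices of $K$ and its children. It contains one new up arc $e$ for each matched pair $(e_1,e_2)$ between $K$ and a child, where $e_1$ belongs to $I_1$ and $e_2$ to $I_2$. We call $e_1,e_2$ the *halves* of $e$. If their hubs are $s_1,s_2$, put $\operatorname{gap}(e)=c_{s_1s_2}$.

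To preserve the degrees, add a plus arc from $s_1$ to $s_2$. Place it in layer $I_2^+$ if $K$ belongs to $I_1$, and in layer $I_1^-$ otherwise. Together with $e$, it forms a path from the tail of $e_1$ to the head of $e_2$.

These replacements preserve properties 1–4. We say that the stage *spends* the following plus and minus arcs:

- those on the deleted closed walks;
- those on the connecting walks of turning and up–up passages;
- those carried by the down arcs of turning passages.

No arc is spent twice. Let $T_g$ be the total weighted length spent in stage $g$, and let $T_g^+$ be the part due to plus arcs.

In every turning passage, *mark* its up arc. In every up–up passage, taken before rematching, mark its first up arc. A marked arc $e$ has a *return walk* from its head to its tail.

- For a turning passage, the return walk consists of the connecting walk, the carried walk, and a *closing arc* from the end of the passage to its start, in their cyclic order.
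- For an up–up passage, the return walk follows the connecting walk, descends by backward arcs to layer $I_1^-$, and takes a closing arc to the tail of $e$.

Closing arcs are horizontal arcs with their usual cost, and they are not added to the multigraphs. Let $\operatorname{sav}(e)$ be the negative of the cost of the return walk. Different return walks have no minus arc in common.

**Lemma 3.3** *The construction has the following properties.*

(a) $\Phi(X)\le\sum_{g=1}^{H+1}T_g$.

(b) *The plus arcs created in stage $g$ have total weighted length at most $T_g/2$.*

(c) *The gaps of the up arcs of height $g\ge1$ sum to at most $T_g/\omega_g$.*

(d) *The clusters of height $h$ have total price at most $2^hF_B$.*

(e) *The marked arcs $e$ of height $h$ satisfy $\sum_e\operatorname{sav}(e)\ge\frac12T_{h+1}-2T^+_{h+1}$.*

*Proof* (a) The minus arcs outside layer $b$ have total weighted length $\Phi(X)$. When its layer is removed, such an arc is either spent or placed on a carried walk. In the last stage all passages are turning, so every arc still carried is spent then.

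(b), (c) By (W), the arcs spent in stage $g$ lie in layers of weight at least $\omega_g$. The arcs created in that stage, and its closing arcs, lie in layers of weight at most $\omega_g/2$.

An up arc has the same location at both ends. So, by the triangle inequality, the plus arc replacing a turning passage is no longer than the total length of the spent arcs of that passage. The original up–up passages give a feasible transportation plan. Hence the sum of the gaps is at most the total length of their connecting walks. Both claims follow.

(d) A cluster of height 0 with positive price comes from a facility used by SOL. In each stage, an old cluster contributes its price to at most two new clusters, once as a parent and once as a child.

(e) Suppose that the spent arcs of a passage have weighted length $\tau$, of which $\tau^+$ is due to plus arcs. Their cost is $2\tau^+-\tau$. As in (b), the closing arc costs at most $\tau/2$. So the marked arc has saving at least $\tau/2-2\tau^+$.

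For a deleted closed walk, the optimality of $z$ gives $2\tau^+-\tau\ge0$, and hence $0\ge\tau/2-2\tau^+$. Summing over passages and closed walks proves the claim. □

### 3.2 Replacing a cluster by a candidate

The *descendants* of an up arc $e$ of $I$ are $e$ itself, its halves, their halves, and so on. There is one descendant on each interval $J\subseteq I$, and we denote it by $e_J$. Distinct up arcs of the same height have no common descendant. Define the *spread* of $e$ by

$$\operatorname{sp}(e)=\max\{12^{-g}\operatorname{gap}(e_J):J\subseteq I\text{ has height }g\ge1\},$$

with $\operatorname{sp}(e)=0$ at height 0. Then $\operatorname{sp}(e)\in R$.

The catalogs are built without knowledge of SOL. The next lemma shows that they nevertheless offer a substitute for any cluster with enough arcs of small spread.

**Lemma 3.4** *Let $K$ be a cluster with hub $s$ on an interval $I$ of height $h$. Let $a\in A$ and $r\in R$, where $a>0$ or $\varphi(K)=0$. Put $\pi=\varphi(K)/a$, with $0/0=0$. Suppose that $W\subseteq K$ consists of arcs of spread at most $r$ and that $|W|>2^{h+1}\pi$. Then there is a candidate on $I$ at $(s,m)$, with parameters $a,r$, for some $m\le|W|$.*

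*Proof* Call a cluster *relevant* if it contains a descendant of an arc of $K$. By the definition of prices, the relevant clusters of any one height have total price at most $\varphi(K)$. The definition of $\ell$ gives

$$\ell(\varphi(K'))-1\le2\varphi(K')/a\quad\text{for each relevant cluster }K'.\tag{2}$$

Take $m=\ell(\varphi(K))$. Then $m-1\le2\pi<|W|$, so $m\le|W|$. If $h=0$, the slot of $K$ has size at least $|W|$ and therefore contributes a bundle of size $m$. Assume from now on that $h\ge1$.

We process the heights $g=0,\dots,h-1$ in order, discarding some arcs of $W$ at each height. For every interval $J\subseteq I$ of height $g$, we assign each surviving arc $e$ to a bundle $M_J(e)$ in the catalog of $J$. Writing $K'$ for the cluster of $e_J$, we maintain three conditions:

(i) $M_J(e)$ has size at most $\ell(\varphi(K'))$;

(ii) all slots of $M_J(e)$ are within distance $4r_g$ of the hub of $K'$;

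(iii) a bundle of size $m'$ in the catalog of $J$ is assigned at most $2^gm'$ arcs.

Let $g=0$. The bundles cut from the slot of a relevant cluster $K'$ cover all but at most $\ell(\varphi(K'))-1$ units of that slot. Assign to them the arcs with a descendant in $K'$, one per unit, and discard those that do not fit. By (2), at most $2\pi$ arcs are discarded in all.

Now let $g\ge1$. Consider a relevant cluster $K'$ on $J$, with hub $s'$, and put $m'=\ell(\varphi(K'))$. Each surviving arc $e$ with $e_J\in K'$ has already been assigned two bundles, one on each half of $J$. Both have size at most $m'$, because $\varphi(K')$ is at least the price of the cluster of either half of $e_J$.

On one half of $J$, the same half for all these arcs, the descendant of $e$ has hub $s'$. The slots of the bundle on that half are within distance $4r_{g-1}=r_g/3$ of $s'$. On the other half they are within distance $r_g/3+\operatorname{gap}(e_J)\le4r_g/3$ of $s'$.

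Call $e$ *free* if neither of its two bundles has been used as a part by the end of round $m'$ for $J$. Suppose that more than $2^{g-1}(m'-1)$ of these arcs were free. By (iii), their bundles would have total size at least $m'$ on each half. A merge at $(s',m')$ would then still be possible, although the round has ended. So there are at most $2^{g-1}(m'-1)$ free arcs, and we discard them. By (2), this discards at most $2^g\pi$ arcs over all relevant clusters of height $g$.

For each remaining $e$, one of its two bundles is a part of a bundle of size at most $m'$ in the catalog of $J$. Let $M_J(e)$ be such a bundle. Then (i) holds. This bundle has a slot within distance $4r_g/3$ of $s'$, and any two of its slots are within distance $8r_g/3$ of each other. This gives (ii). The parts of a bundle have twice its size in total, so (iii) follows from (iii) at height $g-1$.

Altogether we discard at most $(2+\sum_{g=1}^{h-1}2^g)\pi=2^h\pi$ arcs. Hence more than $2^h\pi\ge2^{h-1}(m-1)$ arcs survive. By (iii), their bundles have total size at least $m$ on each half of $I$. As above, these bundles have size at most $m$ and satisfy the distance conditions for $s$. So the full catalogs of the two halves admit a merge at $(s,m)$. □

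**Lemma 3.5** *Let $U$ be the set of marked arcs in a cluster $K$ of height $h$. Then*

$$\sum_{e\in U}\operatorname{sav}(e)\le8\cdot12^h\omega_{h+1}\sum_{e\in U}\operatorname{sp}(e)+32\cdot4^h\theta\,\varphi(K).$$

*Proof* Assume $U\ne\emptyset$, and let $\sigma$ be the average spread in $U$. Let $W$ be the set of arcs in $U$ with spread at most $8\sigma/7$. By Markov's inequality, $|W|>|U|/8$. Let $r\in R$ be the largest spread in $W$.

If $\varphi(K)=0$, take $a=0$. Otherwise take the power of two $a$ with

$$2^{h+4}\varphi(K)/|U|\le a<2^{h+5}\varphi(K)/|U|.$$

This number lies in $A$, because $1\le|U|\le S$ and $f_{\min}\le\varphi(K)\le2^Hf(F)$.

Lemma 3.4 now gives a candidate $M$ at $(s,m)$, where $s$ is the hub of $K$ and $m\le|U|$. By Lemma 3.2,

$$f(Y(M))\le32\cdot4^h\varphi(K)\,m/|U|.$$

Send $m$ units through $M$ as in Lemma 3.2, and send $m/|U|$ units back along the return walk of each $e\in U$. This is a circulation. It respects the slot sizes and uses each minus arc to an extent of at most 1. All its other arcs have infinite capacity. Adding it to $z$ therefore gives a feasible flow in $N(X\cup Y(M))$. Since $M$ does not satisfy (1),

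$$\frac m{|U|}\sum_{e\in U}\operatorname{sav}(e)-7\omega_{h+1}12^hrm\le\Phi(X)-\Phi(X\cup Y(M))\le\theta f(Y(M)).$$

Multiply by $|U|/m$ and use $7r\le8\sigma$. □

### 3.3 The cost of one block

Put $Z_B=C^{\rm SOL}+32^HC_B$. The coefficient of $C^{\rm SOL}$ here does not depend on the size of the block, and this is the source of the improvement.

**Lemma 3.6** *At the end of phase $\theta$,*

$$\Phi(X)\le54Z_B+1707\cdot16^H\theta F_B.$$

*Proof* Bound each spread by the sum of the terms in its defining maximum. By Lemma 3.3(c), the spreads of all up arcs of height $h$ then sum to at most $\sum_{g=1}^h12^{-g}T_g/\omega_g$.

Now sum Lemma 3.5 over the clusters of height $h$. Using Lemma 3.3(d), (e) and $\omega_{h+1}/\omega_g=2^{g-h-1}$, we obtain

$$\tfrac12T_{h+1}-2T_{h+1}^+\le4\sum_{g=1}^h6^{h-g}T_g+32\cdot8^h\theta F_B,\qquad h=0,\dots,H.\tag{3}$$

Put $\lambda_g=16^{H+1-g}$, and let

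$$T=\sum_{g=1}^{H+1}\lambda_gT_g,\qquad T^+=\sum_{g=1}^{H+1}\lambda_gT_g^+.$$

Multiply (3) by $\lambda_{h+1}$ and sum over $h$. On the right, the coefficient of $T_g$ is at most $\frac4{16}\lambda_g\sum_{q\ge0}(6/16)^q=\frac25\lambda_g$. Also $\sum_{h=0}^H16^{H-h}8^h\le2\cdot16^H$. Hence

$$\tfrac12T-2T^+\le\tfrac25T+64\cdot16^H\theta F_B.\tag{4}$$

It remains to bound $T^+$. Arcs of layer $b$ are never spent. A plus arc of $Q_0$ in a layer of rank $g\le H+1$ is spent in stage $g$ or later. It therefore contributes at most $\lambda_g\omega_g=32^{H+1-g}$ times its length. This factor is 1 in layer 0 and at most $32^H$ in the interior layers. So the plus arcs of $Q_0$ contribute at most $Z_B$.

A plus arc created in stage $g$ is not spent before stage $g+1$. By Lemma 3.3(b), the arcs created in stage $g$ contribute at most $(\lambda_g/16)(T_g/2)$. Consequently

$$T^+\le Z_B+T/32.\tag{5}$$

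Since $\frac12-\frac1{16}-\frac25=\frac3{80}$, inequalities (4) and (5) give

$$\tfrac3{80}T\le2Z_B+64\cdot16^H\theta F_B.$$

Finally, $\Phi(X)\le T$ by Lemma 3.3(a), because every $\lambda_g$ is at least 1. □

### 3.4 The total cost

*Proof of Theorem 3.1* Let $F_t^{\rm SOL}$ be the opening cost of SOL on level $t$. Sending each unit directly to its level-$t$ facility in SOL costs at most $C^{\rm SOL}$. So if $C_t^0$ is the connection cost found for level $t$ in Step 1, Lemma 2.1 gives

$$kf(X_t^0)+C_t^0\le10\,(kF_t^{\rm SOL}+C^{\rm SOL}).\tag{6}$$

Thus the facilities opened in Step 1 cost at most $10(F^{\rm SOL}+C^{\rm SOL})$.

Consider a block $B$ with $b$ levels. Initially we can route each unit through its assigned facilities, returning to the location of its client between levels. All weights are at most $b$. By (6), the initial value of $\Phi$ is therefore at most

$$2b\sum_{t\in B}C_t^0\le20k^2(F_B+C^{\rm SOL}).$$

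By (1), the facilities added in phase $\theta$ cost at most $1/\theta$ times the value of $\Phi$ at the start of that phase. Since $2^L\ge k^2$, the first phase costs at most $20(F_B+C^{\rm SOL})\le20(F_B+Z_B)$.

Put $\Gamma=1707k^{2/3}$, so that $\Gamma\ge1707\cdot16^{H^*}$. Each later phase $\theta$ follows phase $2\theta$. By Lemma 3.6, it costs at most $54Z_B/\theta+2\Gamma F_B$. Hence the facilities added to $B$ in Step 3 cost at most

$$128Z_B+(20+2\Gamma L)F_B.\tag{7}$$

After the last phase, $\Phi(X)\le54Z_B+\Gamma F_B$. Step 4 preserves the load of every facility given by Lemma 2.2, so ALG is feasible. Suppose that some demand of client $j$ uses the path $p_B$ in each block $B$, and let $c_{jp_B}$ include the distance from $j$ to the start of $p_B$. The last facility of $p_B$ is within distance $c_{jp_B}$ of $j$. So the concatenated path costs at most $2\sum_Bc_{jp_B}$ per unit, and

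$$C^{\rm ALG}\le\sum_B(108Z_B+2\Gamma F_B).\tag{8}$$

We have $\sum_BF_B=F^{\rm SOL}$ and $\sum_BC_B\le C^{\rm SOL}$. Since $k^{1/6}/2<2^{H^*}\le k^{1/6}$,

$$\sum_BZ_B\le\big(k/2^{H^*}+H^*+32^{H^*}\big)C^{\rm SOL}\le4k^{5/6}C^{\rm SOL}.$$

Adding the cost of Step 1, the bounds (7) for all blocks, and (8), we conclude that

$$F^{\rm ALG}+C^{\rm ALG}\le\big(30+2\Gamma(L+1)\big)F^{\rm SOL}+\big(10+944k^{5/6}\big)C^{\rm SOL}.\qquad\square$$

**Corollary 3.7** *Algorithm 2.3 is a deterministic $O(k^{5/6})$-approximation algorithm for the metric $k$-CFLP with hard capacities and splittable demands. Its running time is polynomial in the input size, with $k$ part of the input.*

*Proof* The ratio follows from Theorem 3.1 with SOL optimal.

An augmentation strictly decreases $\Phi$, so it opens a new facility. Hence there are at most $|F|$ augmentations. Each evaluation of $\Phi$ is a minimum-cost flow computation. Since $z$ is acyclic, it has at most $n$ units on any arc, and $\log S$ is polynomial in the input size. So there are polynomially many tuples $(I,a,r,s,m)$.

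With binary capacities a catalog may contain exponentially many bundles. We therefore store it as a list of *types*, each a bundle with a multiplicity. At height 0 there is at most one type per slot.

To perform a merge in round $m$, fill each side with eligible types in nonincreasing order of size, moving to the next type only when the current one is exhausted. Repeat the same merge as often as the multiplicities allow, in one batch. The batch creates one new type.

If either side uses more than one type, the batch exhausts a type. Otherwise it reduces the remaining total size of some type from at least $m$ to less than $m$. Since $m$ never decreases, each of these events happens at most once per type. Thus a catalog has at most twice as many types as the catalogs of its two halves together. At height $h$ this is at most $2^h\le k$ times the number of slots.

So all catalogs and candidates can be computed in polynomial time. In Step 4, matching each client's paths in any fixed order produces polynomially many concatenated paths. □

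## 4 Discussions

The approximation ratio of the metric $k$-CFLP with splittable demands can be made sublinear in $k$ without violating any capacity. Our constants are large, so the bound improves on that of Du et al. (2010) only for large $k$. Running both algorithms and keeping the cheaper solution gives the smaller of the two ratios for every $k$.

The exponent $5/6$ balances two terms. With blocks of $b$ levels, the cost of reaching the blocks is charged $O(k/b)$ times. The cost inside a block is charged $O(b^5)$ times, because Lemma 3.6 loses a factor of 32 whenever the block size doubles. We chose the constants for simplicity, and tuning them may lower the exponent slightly.

We do not prove any lower bound that grows with $k$. Whether the $k$-CFLP admits a polylogarithmic or even a constant ratio remains open.
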